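# Sampling from constrained spaces with sublinearly many gradient queries, for every self-concordant mirror function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sampling from a density $e^{-f}$ on a convex body in $\mathbb R^d$, where $f$ is $\mu$-convex and $\lambda$-smooth relative to an $\alpha$-self-concordant mirror function. Existing guarantees for this class need at least linearly many gradients of $f$ in $d$. We give an algorithm that reaches total variation error $\delta$ with
$$\widetilde O\Big(\frac{\lambda\sqrt d+(\alpha\lambda d)^{2/3}+\alpha^2}{\mu}\Big)$$
first-order queries, where the dependence on $1/\delta$ is polylogarithmic. It needs no warm start, no Lipschitz condition on $f$, no strengthening of self-concordance, and no oracle for simulating a diffusion. Its remaining work is, up to logarithms, within the bound that Srinivasan, Wibisono and Wilson proved for the Metropolis-adjusted Mirror Langevin algorithm. The main step is a time-reversal argument, which shows that an old gradient stays accurate in the current local norm long after the chain has left the Dikin ellipsoid where that gradient was computed.

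## 1 Introduction

Mirror descent separates a constrained optimisation problem into two parts. The geometry is described by a known mirror function $\phi$, and the objective $f$ is accessed through an oracle. When $f$ is well conditioned relative to $\phi$, the number of oracle calls does not depend on the dimension (Bauschke et al., 2017; Lu et al., 2018). Mirror Langevin methods aim to carry this over to sampling.

> **The problem.** Let $\mathcal K\subset\mathbb R^d$ be compact and convex, and let $\phi$ be a self-concordant function on its interior. Suppose that $\mu\nabla^2\phi\preceq\nabla^2f\preceq\lambda\nabla^2\phi$. How many queries to $(f,\nabla f)$ are needed to sample from the distribution $\Pi$ with density proportional to $e^{-f}$?

The usual starting point is the Mirror Langevin dynamics (Zhang et al., 2020; Chewi et al., 2020),
$$Y_t=\nabla\phi(X_t),\qquad dY_t=-\nabla f(X_t)\,dt+\sqrt2\,\nabla^2\phi(X_t)^{1/2}dB_t .\tag{MLD}$$
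Ahn and Chewi (2021) freeze the gradient over short intervals and obtain a guarantee that is polynomial in $1/\delta$. Srinivasan, Wibisono and Wilson (2024) introduce the Metropolis-adjusted Mirror Langevin algorithm (MAMLA). It is exactly implementable, and it mixes from a warm start in $\widetilde O((d^3+d\lambda+\beta^2)/\mu)$ steps when $f$ is also $\beta$-relatively Lipschitz. Chen, Chewi, Rakhlin and Zhang (2026) reduce the dimension dependence to nearly linear, keeping the Lipschitz condition and assuming exact simulation of mirror Brownian motion.

Linear dependence is a natural stopping point. Self-concordance compares Hessians only within a Dikin ellipsoid, and (MLD) leaves that ellipsoid in time of order $1/d$. An analysis that keeps the metric stable between two queries therefore spends $d$ queries per unit time.

#### A summary of this work

We show that about $d^{2/3}$ queries per unit time suffice, for every self-concordant $\phi$. With self-concordance parameter $1$, Theorem 3.1 gives the following.

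1. When $\mu>0$, we can sample from any interior starting point with $\widetilde O\big((\lambda\sqrt d+(\lambda d)^{2/3}+1)/\mu\big)$ queries.
2. When $\mu=0$, the same holds from a warm start, with $1/\mu$ replaced by the symmetry parameter $\nu$ of $\phi$.

The proof never compares the Hessians at two consecutive query points. It has three steps, which we describe informally for (MLD).

- Convexity bounds $\nabla f(X_t)-\nabla f(X_0)$, in the norm at the *current* point $X_t$, by $2\lambda(\sqrt D+D)$. Here $D=D_\phi(X_t;X_0)$ is a Bregman divergence. The bound holds at any distance.
- The dynamics naturally controls the divergence with its arguments in the other order. Reversing time exchanges the two, and gives $D\lesssim td$ outside a small number of exceptional intervals, even from a cold start.
- A path of duration $h$ driven by a frozen gradient therefore has log-likelihood ratio of size $\lambda(h\sqrt d+h^{3/2}d)$. When this is small, we correct the whole path by rejection sampling with $O(1)$ queries, using a dyadic decomposition of the ratio.

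### 1.1 Related work

We carry out this plan for a discrete reversible chain, the log-Laplace proximal sampler of Gopi et al. (2023). Gu, Shi and Tian (2026) prove that this chain contracts in $\chi^2$-divergence. Gu, Shi, Tian and Yang (2026) take long steps with it on polytopes, where the Hessian of the log-barrier is stable on a region much larger than the Dikin ellipsoid. Self-concordance alone gives no such stability.

For Euclidean geometry, sublinear bounds are well established. They include $\widetilde O(\kappa\sqrt d)$ for condition number $\kappa$ (Fan et al., 2023; Altschuler and Chewi, 2024) and $\widetilde O(\kappa^{2/3}d^{1/3})$ (Chen et al., 2026). At fixed conditioning and accuracy, $O_\varepsilon(d^\varepsilon)$ queries suffice (OpenAI, 2026). These results use a fixed norm.

Several of our tools are borrowed.

- Frozen gradients and the Bregman Lyapunov function come from Ahn and Chewi (2021). Lemma 4.6(i) is a discrete counterpart of their convergence argument.
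- Rejection sampling of paths goes back to Beskos and Roberts (2005). Chen et al. (2026), the closest work to ours, develop it in high dimension.
- Our dyadic estimator follows the randomised multilevel principle of Rhee and Glynn (2015).
- The two-sample test in Lemma 4.4 adapts Gopi et al. (2022) and Fan et al. (2023).
- Reading a stationary path backwards is in the spirit of Lyons and Zheng (1988).

**Organisation.** Section 2 fixes notation and defines the chain. Section 3 presents the algorithm and its guarantees. Section 4 contains the proofs, and Section 5 lists open questions.

## 2 Preliminaries

**Notation.** Write $H=\nabla^2\phi$, $\|u\|_x=\langle u,H(x)u\rangle^{1/2}$ and $\|a\|_x^*=\langle a,H(x)^{-1}a\rangle^{1/2}$. The Euclidean norm is $|\cdot|$. The Bregman divergence of $g$ is $D_g(z;x)=g(z)-g(x)-\langle\nabla g(x),z-x\rangle$. The convex conjugate of $\phi$ is $\phi^*$, and $\hat y=\nabla\phi^*(y)$. We put $f_*=\inf f$. A distribution $\Pi_0$ is *$M$-warm* if $\Pi_0\le M\Pi$.

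A *query* returns $(f(x),\nabla f(x))$. A *mirror evaluation* returns $\phi$, $\nabla\phi$, $\nabla^2\phi$ or $\nabla\phi^*$ at one point. Values of $\phi^*$ are obtained from $\phi^*(y)=\langle\hat y,y\rangle-\phi(\hat y)$.

### 2.1 Function classes

Throughout, $\mathcal K$ has non-empty interior. On that interior, $f$ is $C^2$, and $\phi$ is $C^3$ with $H\succ0$ and tends to $+\infty$ at the boundary.

The function $\phi$ is *$\alpha$-self-concordant* if $|\nabla^3\phi(x)[u,u,u]|\le2\alpha\|u\|_x^3$ for all $x,u$. It is *$\nu$-symmetric* if $\mathcal K\cap(2x-\mathcal K)\subseteq\{z:\|z-x\|_x\le\sqrt\nu\}$ for all interior $x$.

Replacing $\phi$ by $\alpha^2\phi$ changes the parameters as follows:
$$(\alpha,\mu,\lambda,\nu)\longmapsto(1,\ \mu/\alpha^2,\ \lambda/\alpha^2,\ \alpha^2\nu).\tag{1}$$
**Except in the statement of Theorem 3.1, we take $\alpha=1$.** We use three standard facts (Nesterov, 2018, §5.1), in which $r=\|z-x\|_x$.

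- **(S1)** If $r<1$, then $z$ is interior and $(1-r)^2H(x)\preceq H(z)\preceq(1-r)^{-2}H(x)$.
- **(S2)** If $r\le\frac12$, then $|D_\phi(z;x)-r^2/2|\le r^3$, and so $D_\phi(z;x)\le r^2$. For every interior $z$, we have $r\le\sqrt{2D_\phi(z;x)}+2D_\phi(z;x)$.
- **(S3)** The function $\phi^*$ is finite and $1$-self-concordant on $\mathbb R^d$, with $\nabla^2\phi^*(y)=H(\hat y)^{-1}$. If $\|y-\nabla\phi(x)\|_x^*\le s\le\frac12$, then $\|\hat y-x\|_x\le2s$.

### 2.2 The log-Laplace chain

Fix a step size $\eta>0$ and define
$$G(x,y)=\phi(x)+\phi^*(y)-\langle x,y\rangle=D_\phi(x;\hat y)=D_{\phi^*}(y;\nabla\phi(x)),$$
$$Z(x)=\int e^{-G(x,y)/\eta}\,dy,\qquad \psi(x)=\phi(x)+\eta\log Z(x)=\eta\log\int e^{(\langle x,y\rangle-\phi^*(y))/\eta}\,dy .$$
Consider the probability measures
$$F_x(dy)=\frac{e^{-G(x,y)/\eta}}{Z(x)}\,dy,\qquad B_y(dx)\propto e^{-(\psi(x)-\langle x,y\rangle)/\eta}\,dx,\qquad B^f_y(dx)\propto e^{-f(x)}B_y(dx).$$
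The first lives on $\mathbb R^d$ and the other two on $\mathcal K$. Neither $F_x$ nor $B_y$ involves $f$. Since $(F_x)$ is an exponential family, $\psi$ is convex and
$$\nabla\psi(x)=\mathbb E_{F_x}y,\qquad\nabla^2\psi(x)=\eta^{-1}\mathrm{Cov}(F_x),\qquad \mathrm{KL}(F_x\|F_z)=\eta^{-1}D_\psi(z;x).\tag{2}$$

The *exact chain* draws $Y_k\sim F_{X_k}$ and then $X_{k+1}\sim B^f_{Y_k}$. It is the Gibbs sampler for $\Pi(dx)F_x(dy)$. If $X_0\sim\Pi$, the sequence $(X_0,Y_0,X_1,\dots,X_K)$ therefore has the same law as its reversal.

## 3 The frozen-gradient mirror sampler

The algorithm simulates the exact chain for time $T$ from an $M$-warm distribution $\Pi_0$. Let $C_0,C_1,C_2$ be sufficiently large universal constants, chosen in that order. Set
$$L=C_2\log\frac{2+d+\lambda+T+\log M}{\delta},\qquad R^2=C_0(d+\log M+L),$$
$$\frac1h=C_1\Big(1+\lambda RL^{3/2}+(\lambda R^2)^{2/3}L\Big).$$
Let $N=2^J$ be the least power of two with $N\ge\max\{2,C_1R^6h\}$. Finally, set
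$$\eta=h/N,\qquad \rho=\sqrt\eta\,R,\qquad K=\lceil T/\eta\rceil,\qquad m_0=\Big\lceil C_0\Big((T+1)L+\sqrt{(T+1)\log M}\Big)\Big\rceil .$$
These choices ensure that
$$\sqrt\eta\,R^3\le C_1^{-1/2},\qquad\lambda\eta\le C_1^{-1},\qquad J\le L,\qquad\log(K+1)\le L.\tag{3}$$

**A test that rarely reads its input.** For $b>0$, let $[w]_b$ be the projection of $w$ onto $[-b,b]$. The routine $\mathsf{Test}(w,b)$ passes *blindly*, without computing $w$, with probability $e^{-2b}$. Otherwise it computes $w$ and passes with probability $(e^{[w]_b-b}-e^{-2b})/(1-e^{-2b})$. Its overall probability of passing is $e^{[w]_b-b}$.

**Checked steps.** A *checked step* from $x$ draws $y\sim F_x$ and sets $y'=y-\eta\nabla f(x)$. It then draws independent $x',x''\sim B_{y'}$ repeatedly, until
$$\mathsf{Test}\big(D_f(x'';x)-D_f(x';x),\ 1/N\big)$$
passes, and returns $x'$.

Call a step *unmarked* if its first test passes blindly, and *marked* otherwise. Marks are independent coin tosses, so they can be drawn in advance. An unmarked step is simply
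$$y\sim F_x,\qquad y'=y-\eta\nabla f(x),\qquad x'\sim B_{y'}.\tag{4}$$

**Phases.** A *phase* simulates up to $N'\le N$ consecutive steps of (4). We index its points from $0$ and write $g_k=\nabla f(x_k)$. The proposal uses only $g_0$:
$$y_k\sim F_{x_k},\qquad y'_k=y_k-\eta g_0,\qquad x_{k+1}\sim B_{y'_k}.\tag{5}$$
Call an interval $[j,k]$ a *violation* if
$$D_\phi(x_k;x_j)>208\,\rho^2(k-j).\tag{6}$$
Let $\mathrm{Pre}(k)=\{2^i\lfloor k/2^i\rfloor:i\ge0\}$ be the set of binary truncations of $k$. The proposal stops at the first index $n$ such that either $n=N'$ or $[j,n]$ is a violation for some $j\in\mathrm{Pre}(n)$. Computing $n$ needs no queries.

For $1\le m<N$, let $\ell_m$ be the largest power of two dividing $m$, and let $b_m=\ell_m/(JN)$. Then $\sum_mb_m=\frac12$. Put
$$\zeta_k=\hat y_k-x_k,\qquad q_k(a)=\eta^{-1}D_{\phi^*}(y_k+\eta a;y_k).$$
Define $w_m=0$ for $m\ge n$, and otherwise
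$$w_m=-\sum_{m\le k<\min\{m+\ell_m,\,n\}}\langle g_m-g_{m-\ell_m},\zeta_k\rangle-q_m(g_m-g_0).\tag{7}$$
Each $w_m$ costs at most two new queries.

> **Algorithm 1.**
> 1. Draw the initial point from $\Pi_0$, and draw the marks of all $K$ steps.
> 2. While fewer than $K$ steps have been made:
>    - If the next step is marked, perform it as a marked checked step.
>    - Otherwise, let $N'$ be the number of consecutive unmarked steps ahead, capped at $N$. Query $g_0$. Generate proposals (5) until one passes the independent tests $\mathsf{Test}(w_m,b_m)$ for all $1\le m<N$. Append its points $x_1,\dots,x_n$ to the path.
>    - If $m_0$ phases have now ended in a violation, abort and output the current point.
> 3. Output the last point.

### 3.1 Complexity analysis

We make the following assumptions.

- **(A1)** $\phi$ is $\alpha$-self-concordant.
- **(A2)** $\mu\nabla^2\phi\preceq\nabla^2f\preceq\lambda\nabla^2\phi$, with $0\le\mu\le\lambda$.
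- **(A3)** $\phi$ is $\nu$-symmetric. This is used only when $\mu=0$.

**Theorem 3.1.** *Assume (A1) and (A2), and let $\delta\in(0,1)$. In each of the following cases, Algorithm 1 with suitable $T$ and $\Pi_0$ outputs a point whose law is within $\delta$ of $\Pi$ in total variation.*

***When $\mu>0$.*** *Suppose we are given an interior point $x_{\rm in}$ and a bound $D_0\ge D_\phi(x_*;x_{\rm in})$, where $x_*$ minimises $f$. Including initialisation, the expected numbers of queries and of mirror evaluations are, respectively,*
$$\widetilde O\Big(\frac{\lambda\sqrt d+(\alpha\lambda d)^{2/3}+\alpha^2}{\mu}\Big)\qquad\text{and}\qquad\widetilde O\Big(\frac{\alpha^2d^3+\lambda\sqrt d}{\mu}\Big).$$

***When $\mu=0$.*** *Suppose that (A3) holds and that we are given an $M$-warm start. Then the same bounds hold with $1/\mu$ replaced by $\nu$.*

Here $\widetilde O$ hides powers of the logarithms of $d$, $1/\delta$, the rescaled parameters in (1), and $\alpha^2D_0$ or $M$. Theorem 3.1 follows from a simulation result that does not involve mixing.

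**Theorem 3.2.** *Assume (A1) with $\alpha=1$, and (A2). Let $\Pi_0$ be $M$-warm. The path produced by Algorithm 1 is within $\delta/2$ in total variation of the path $(X_0,\dots,X_K)$ of the exact chain started from $\Pi_0$. In expectation it uses $O(\mathsf Q)$ queries and $O(NL\,\mathsf Q)$ mirror evaluations, where*
$$\mathsf Q=T/h+(T+1)L+\sqrt{(T+1)\log M}.$$

#### 3.1.1 A discussion of Theorem 3.1

The table compares guarantees for general self-concordant mirror functions, with $\alpha=1$ and $\mu>0$. Logarithmic factors are omitted.

| Method | Queries to $f$ | Work involving $\phi$ | Further assumptions |
|---|---|---|---|
| Ahn and Chewi (2021) | $d\lambda/(\mu\delta^2)$, suppressing $\beta$ | exact simulation of a diffusion | relative Lipschitz continuity |
| MAMLA | $(d^3+d\lambda+\beta^2)/\mu$ | same order as the queries | relative Lipschitz continuity, warm start |
| Chen et al. (2026) | nearly linear in $d$ | exact simulation of a diffusion | relative Lipschitz continuity |
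| Theorem 3.1 | $(\lambda\sqrt d+(\lambda d)^{2/3}+1)/\mu$ | $(d^3+\lambda\sqrt d)/\mu$ evaluations | none |

To our knowledge, this is the first bound for this class that is sublinear in $d$. When $\lambda\ge\sqrt d$ it becomes $\widetilde O((\lambda/\mu)\sqrt d)$, the rate of the Metropolis-adjusted Langevin algorithm in Euclidean space. All the parameters are affine invariant. The sublinear bound concerns queries to $f$ only: the number of mirror evaluations remains cubic in $d$.

### 3.2 An application to conic domains

Sums of $1$-self-concordant functions are $1$-self-concordant. The next result therefore covers bodies described by any mixture of linear, quadratic, second-order cone, semidefinite and exponential cone constraints, with $\phi$ the sum of the usual barriers.

**Corollary 3.3.** *Let $\phi$ be $1$-self-concordant, and let $g$ satisfy $0\preceq\nabla^2g\preceq L_gI$ on $\mathcal K$. Put $\kappa=1+L_g\,\mathrm{diam}(\mathcal K)^2$. The density proportional to $e^{-\phi-g}$ can be sampled to accuracy $\delta$ with $\widetilde O(\kappa\sqrt d+(\kappa d)^{2/3})$ expected queries to $g$.*

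*Proof.* By (S1), $H\succeq\mathrm{diam}(\mathcal K)^{-2}I$. Apply Theorem 3.1 with $\mu=1$ and $\lambda=\kappa$. ∎

### 3.3 Implementation details

It remains to say how $F_x$ and $B_y$ are sampled. We use the following *standard coordinates* $\xi$:
$$\begin{aligned}
F_x:&\quad y=\nabla\phi(x)+\sqrt\eta\,H(x)^{1/2}\xi, &U^F(\xi)&=G(x,y)/\eta,\\
B_y:&\quad x=\hat y+\sqrt\eta\,H(\hat y)^{-1/2}\xi, &U^B(\xi)&=G(x,y)/\eta+\tfrac12\log\tfrac{\det H(x)}{\det H(\hat y)}.
\end{aligned}$$
Let $z(x)=(2\pi)^{-d/2}\int e^{-U^F}d\xi$. In these coordinates the two densities are proportional to $e^{-U^F}$ and $e^{-U^B}/z(x)$.

Both samplers repeat trials with $\xi\sim\mathcal N(0,I)$, and both reject whenever $|\xi|>R$.

- For $F_x$, accept with probability $\exp(|\xi|^2/2-U^F(\xi)-1)$.
- For $B_y$, first run the sampler for $F_x$ at the proposed point $x$, for at most $\lceil3L\rceil$ trials. Let $\tau$ be the number of trials it uses. Accept with probability $\exp(|\xi|^2/2-U^B(\xi)-1)\cdot\tau/\lceil3L\rceil$.

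The count $\tau$ supplies the factor $1/z(x)$, so $\psi$ is never computed. A trial takes $O(d^3)$ arithmetic operations.

## 4 Proofs

Section 4.1 states the main lemmas, Section 4.2 deduces the theorems, and Section 4.3 proves the lemmas. The letters $c$ and $C$ denote universal constants that do not depend on $C_0,C_1,C_2$. By (3), we may assume that $\rho$ and $\lambda\eta$ are as small as needed.

### 4.1 Main lemmas

**Lemma 4.1.** *The following hold for all interior $x$ and all $y$.*

1. *In standard coordinates, $F_x$ and $B_y$ give mass at most $2e^{-R^2/4}$ to $\{|\xi|>R\}$. On $\{|\xi|\le R\}$ their densities are at most twice the standard Gaussian density.*
2. *$\frac12H\preceq\nabla^2\psi\preceq2H$.*
3. *The samplers of Section 3.3 have total variation error at most $Ce^{-L}$, and use $O(L)$ mirror evaluations in expectation.*

The next two lemmas together show that old gradients stay accurate.

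**Lemma 4.2.** *For all interior $x,x'$, with $D=D_\phi(x;x')$,*
$$\|\nabla f(x)-\nabla f(x')\|_x^*\le2\lambda(\sqrt D+D).$$
*Moreover, the set $\mathcal S=\{f\le f_*+R^2\}$ satisfies $\Pi(\mathcal S^c)\le e^{-R^2/4}$, and $\eta\|\nabla f(x)\|_x^*\le2\rho$ for $x\in\mathcal S$.*

**Lemma 4.3.** *Start the exact chain from an $M$-warm distribution. The probability that $(X_0,\dots,X_K)$ contains $m_0$ violations with disjoint interiors is at most $CKe^{-L}$.*

The next two lemmas justify the rejection steps. Both assume exact draws from $F_x$ and $B_y$.

**Lemma 4.4.** *From any $x\in\mathcal S$, a checked step is within $Ce^{-L}$ in total variation of a step of the exact chain.*

**Lemma 4.5.** *From any interior $x_0$, the path accepted in a phase is within $CNe^{-L}$ in total variation of the chain (4), stopped by the same rule.*

The last lemma concerns mixing. Let $\Pi_k$ be the law of $X_k$.

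**Lemma 4.6.**

*(i) Let $\mathcal D_k=\inf\mathbb E\,D_\psi(X^*;X)$, where the infimum is over couplings of $X^*\sim\Pi$ and $X\sim\Pi_k$. Then*
$$(1+\eta\mu/2)\,\mathcal D_{k+1}+\eta\,\mathrm{KL}(\Pi_{k+1}\|\Pi)\le\mathcal D_k.$$

*(ii) Under (A3), if $\Pi_0$ is $M$-warm, then $d_{\rm TV}(\Pi_K,\Pi)\le\sqrt M e^{-cK\eta/\nu}$.*

### 4.2 Complete proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.2.* First suppose that $F_x$ and $B_y$ are sampled exactly, and disregard the abort rule.

Each $X_k$ lies outside $\mathcal S$ with probability at most $Me^{-R^2/4}\le e^{-L}$. By Lemma 4.4, a chain of $K$ checked steps can be coupled to agree with the exact chain, except with probability $CKe^{-L}$.

Given the marks, the checked chain follows (4) at its unmarked steps. Phases end at stopping times, and there are at most $K$ of them. By the Markov property and Lemma 4.5, the algorithm can be coupled to agree with the checked chain, except with probability $CKNe^{-L}$.

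Violations that end different phases have disjoint interiors. By Lemma 4.3, restoring the abort rule adds at most $CKe^{-L}$ to the error.

A proposal is always accepted with probability at least $e^{-2\sum_m b_m}=e^{-1}$, and it computes at most $2\sum_m b_m=1$ of the $w_m$ in expectation. A phase therefore uses $O(1)$ queries and $O(N)$ draws in expectation. In a marked step, each trial after the first passes with probability at least $e^{-1}$, so the step uses $O(1)$ queries and draws in expectation.

By Lemma 4.1(3), using the approximate samplers adds at most $CKNe^{-L}$ to the error. The total error is at most $\delta/2$ when $C_2$ is large.

A phase ends after $N$ steps, or just before a mark, or at step $K$, or in a violation. The expected number of marks is at most $2K/N$. The expected number of phases and marked steps is thus $O(K/N+m_0)=O(\mathsf Q)$, which gives both cost bounds. ∎

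*Proof of Theorem 3.1.* By (1), we may take $\alpha=1$.

**When $\mu>0$.** Let $r=1/(8\sqrt{1+\lambda})$. The mirror descent step $x\mapsto\nabla\phi^*(\nabla\phi(x)-\nabla f(x)/\lambda)$ multiplies $D_\phi(x_*;x)$ by at most $1-\mu/\lambda$ (Lu et al., 2018, proof of Theorem 3.1). By (S2), $O(\frac\lambda\mu\log(2+(1+\lambda)D_0))$ such steps give a point $\bar x$ with $\|x_*-\bar x\|_{\bar x}\le r$. Let $\Pi_0$ be uniform on $\{x:\|x-\bar x\|_{\bar x}\le r\}$.

By (S1), (S2) and (A2), every $x$ in this ellipsoid satisfies
$$\|x-x_*\|_{x_*}\le3r,\qquad f(x)-f_*\le1,\qquad\|\nabla f(x)\|^*_{x_*}\le\sqrt\lambda .$$
Since $f-f_*\ge\mu D_\phi(\cdot\,;x_*)$, (S2) also gives
$$\|x-x_*\|_{x_*}\le t_0\,(1+f(x)-f_*)\quad\text{for all interior }x,\qquad t_0=1+3/\mu.$$
Let $v_*$ be the volume of $\{u:\|u\|_{x_*}\le1\}$. It follows that $\int e^{-(f-f_*)}\le e\,d!\,t_0^d\,v_*$, while the support of $\Pi_0$ has volume at least $(r/2)^dv_*$. So $\Pi_0$ is $M$-warm with $M=e^2d!\,(2t_0/r)^d$, and $\log M=\widetilde O(d)$.

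Jensen's inequality and (8) below give $\mathbb E_\Pi(f-f_*)\le2d$. Using the independent coupling and $D_\psi\le2D_f/\mu$, we get
$$\mathcal D_0\le\frac2\mu\Big(2d+\sqrt\lambda\,\big(t_0(1+2d)+1\big)\Big).$$
Lemma 4.6(i) yields $\mathrm{KL}(\Pi_K\|\Pi)\le\eta^{-1}\mathcal D_0(1+\eta\mu/2)^{-(K-1)}$. Since $1/\eta$ depends only polylogarithmically on $T$, this is at most $\delta^2/2$ when $T$ is a large enough constant times $\mu^{-1}\log\frac{2+d+\lambda+1/\mu}{\delta}$. Pinsker's inequality and Theorem 3.2 give the claimed accuracy.

For the cost, note that $\lambda T\ge1$, so $T/h\ge RL$. By the weighted AM-GM inequality,
$$\sqrt{T\log M}\le R\sqrt T\le T+T^{1/3}R^{4/3}\le T+T(\lambda R^2)^{2/3}\le T/h .$$
Hence $\mathsf Q=O(LT/h)$.

**When $\mu=0$.** By (S1), $\nu\ge1$. Take $T=C\nu\log(2M/\delta)$. Lemma 4.6(ii) and Theorem 3.2 give the claimed accuracy. Since $T\ge1+\log M$, again $\mathsf Q=O(LT/h)$.

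In both cases $R^2=\widetilde O(d)$, so
$$1/h=\widetilde O\big(\lambda\sqrt d+(\lambda d)^{2/3}+1\big),\qquad N/h=O(R^6+1/h)=\widetilde O(d^3+\lambda\sqrt d).$$
Substituting these in Theorem 3.2 and undoing (1) completes the proof. ∎

### 4.3 Proofs of the lemmas in Section 4.1

#### 4.3.1 Proof of Lemma 4.1

Let $U$ be any convex function with $|U(\xi)-|\xi|^2/2|\le\epsilon\le0.05$ on $\{|\xi|\le R\}$. By convexity, $U(\xi)\ge0.49R|\xi|$ outside this ball. Since $R^2\ge100d$, we have $(1+|\xi|^2)e^{-0.09R|\xi|}\le1$ outside the ball, and $\int e^{-0.1R|\xi|}d\xi\le(2\pi e)^{d/2}$. Therefore
$$(2\pi)^{-d/2}\int_{|\xi|>R}(1+|\xi|^2)e^{-U}d\xi\le e^{d/2-0.3R^2}\le e^{-R^2/4}.$$
The same estimate applies to $U=|\xi|^2/2$. Hence $(2\pi)^{-d/2}\int e^{-U}$ lies within a factor $e^{\epsilon+0.01}$ of $1$. On the ball, the normalised density lies within a factor $e^{0.11}$ of the Gaussian density. The normalised measure thus has both properties in part 1, and its covariance lies between $\frac12I$ and $2I$.

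By (S2), (S3) and (3), this applies to $U^F$ with $\epsilon=0.01$. Part 2 then follows from (2), and we also obtain $|\log z(x)|\le0.02$.

The function $U^B+\log z(x)$ is convex in $\xi$, since it differs from $\psi/\eta$ by an affine function. By (S1) and (S2), on the ball it is within $0.01+2d\rho+0.02\le0.05$ of $|\xi|^2/2$. This completes part 1.

A trial for $F_x$ succeeds with probability $p(x)=e^{-1}z(x)F_x(|\xi|\le R)\ge\frac13$, and its output is $F_x$ conditioned on the ball. Consequently
$$\mathbb E\tau=\frac{1-(1-p(x))^{\lceil3L\rceil}}{p(x)}=\frac{e}{z(x)}\big(1+O(e^{-L})\big)$$
uniformly in $x$. The second sampler therefore outputs $B_y$ conditioned on the ball, up to a factor $1+O(e^{-L})$ in density. Each of its trials has expected cost $O(1)$ and succeeds with probability at least $c/L$. ∎

#### 4.3.2 Proof of Lemma 4.2

Let $\|u\|_x=r\le\frac12$. By convexity,
$$0\le D_f(x+u;x')=D_f(x+u;x)+D_f(x;x')+\langle\nabla f(x)-\nabla f(x'),u\rangle .$$
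The first two terms on the right are at most $\lambda r^2$ and $\lambda D$. Optimising the direction of $u$ gives $\|\nabla f(x)-\nabla f(x')\|_x^*\le\lambda(r+D/r)$. Now take $r=\min\{\sqrt D,\frac12\}$.

Similarly, $f_*\le f(x)+\langle\nabla f(x),u\rangle+\lambda r^2$. For $x\in\mathcal S$, the choice $r=\rho$ gives $\eta\|\nabla f(x)\|^*_x\le\eta\lambda\rho+\rho\le2\rho$.

Finally, integrate the inequality $e^{-(f(x)+f(x'))/2}\le e^{-f((x+x')/2)}$ over $x$, and let $f(x')\to f_*$. This gives
$$\mathbb E_\Pi\,e^{(f-f_*)/2}\le2^d.\tag{8}$$
Markov's inequality then bounds $\Pi(\mathcal S^c)$. ∎

#### 4.3.3 Proof of Lemma 4.3

The path law from an $M$-warm start is at most $M$ times the stationary path law. We therefore work with the stationary chain.

Call a step $(x,y,x')$ *regular* if $x,x'\in\mathcal S$ and
$$\|y-\nabla\phi(x)\|^*_x\le\rho,\qquad\|y-\nabla\phi(x')\|^*_{x'}\le\rho.$$
This notion is invariant under reversal. Both $(x,y)$ and $(x',y)$ have law $\Pi(dx)F_x(dy)$, so a step is irregular with probability at most $6e^{-R^2/4}\le6e^{-L}/M$. On a regular step, (S1) and (S3) show that the norms at $x$ and $x'$ agree within a factor $1.1$, and that $\|x-x'\|_{x'}\le5\rho$.

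**Part 1: a one-step bound.** Fix $x^\circ\in\mathcal S$. Put
$$V(x)=D_\psi(x^\circ;x),\qquad v=x-x^\circ,\qquad U_y=f+(\psi-\langle\cdot,y\rangle)/\eta,$$
so that $B^f_y\propto e^{-U_y}$. The three-point identity gives
$$\begin{aligned}
V(x')-V(x)&=D_\psi(x;x')+\langle\nabla\psi(x')-\nabla\psi(x),v\rangle\\
&=D_\psi(x;x')-\eta\langle\nabla f(x'),v\rangle+\langle y-\nabla\psi(x),v\rangle+\eta\langle\nabla U_y(x'),v\rangle .
\end{aligned}\tag{9}$$
On a regular step, $D_\psi(x;x')\le50\rho^2$, and
$$-\langle\nabla f(x'),v\rangle=f(x^\circ)-f(x)+D_f(x;x')-D_f(x^\circ;x')\le R^2+25\lambda\rho^2 .$$
The first two terms of (9) therefore sum to at most $52\rho^2$.

Let $\theta>0$ be such that $w=\eta\theta v$ has $\|w\|_x\le\frac14$. For the third term of (9), the definition of $\psi$ gives
$$\mathbb E\big[e^{\theta\langle y-\nabla\psi(x),v\rangle}\mid x\big]=e^{D_\psi(x+w;x)/\eta}\le e^{2\eta\theta^2\|v\|_x^2}.$$
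For the fourth term, on a regular step the point $x'-w$ is interior, and
$$\langle\nabla U_y(x'),w\rangle=U_y(x')-U_y(x'-w)+D_{U_y}(x'-w;x').$$
The last divergence is at most $(\lambda+2/\eta)\|w\|_{x'}^2\le4\eta\theta^2\|v\|_x^2$. Set $U_y=+\infty$ outside the interior of $\mathcal K$. Translation invariance of Lebesgue measure then gives $\mathbb E[e^{U_y(x')-U_y(x'-w)}\mid x,y]\le1$. Integrating first over $x'$ and then over $y$, we obtain
$$\mathbb E\big[\mathbf 1_{\rm regular}\,e^{\theta(V(x')-V(x))}\mid x\big]\le\exp\big(52\theta\rho^2+6\eta\theta^2\|v\|_x^2\big).\tag{10}$$

**Part 2: one interval.** Start the chain at $x^\circ$. Fix $s\ge1$, and set
$$a=104\rho^2s,\qquad\theta=\frac1{768\,\eta s(1+a)}.$$
While $V(x)\le a$, we have $D_\phi(x^\circ;x)\le2a$. By (S2), this implies $\|v\|_x^2\le32a(1+a)$, and in particular $\eta\theta\|v\|_x\le\frac14$.

Let $\gamma=52\theta\rho^2+192\eta\theta^2a(1+a)$. By (10), the process
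$$\mathbf 1\{\text{the first $k$ steps are regular}\}\,e^{\theta V(X_k)-k\gamma},$$
stopped when $V$ first exceeds $a$, is a supermartingale starting at $1$. Note that $s\gamma=\frac34\theta a$, and that $D_\phi(x^\circ;X_s)>208\rho^2s$ implies $V(X_s)>a$. Hence
$$\mathbb P_{x^\circ}\big(D_\phi(X_0;X_s)>208\rho^2s,\ \text{all $s$ steps regular}\big)\le e^{-\theta a/4}\le\exp\Big(-c\min\Big\{R^2,\frac1{\eta s}\Big\}\Big).\tag{11}$$
For $x^\circ\notin\mathcal S$ the event is empty, so (11) holds for every starting point.

**Part 3: reversal and counting.** In (6), the later point is the first argument of the divergence. In (11), the earlier point is. A violation of the stationary path, on which all steps are regular, is thus exactly an event of the form (11) for the reversed path. The reversed path has the same law as the original.

Fix $m=m_0$ intervals with disjoint interiors. At least $m/2$ of them have length $s\le2K/m$, and for these $\eta s\le2(T+1)/m$. Let $\Lambda=\min\{R^2,m/(2(T+1))\}$. By the Markov property of the reversed chain, the probability that all steps are regular and all $m$ intervals are violations is at most $e^{-cm\Lambda/2}$.

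There are at most $(K+1)^{2m}\le e^{2mL}$ choices of intervals. For large $C_0$, the definitions of $R$ and $m_0$ give $c\Lambda\ge8L$ and $cm\Lambda/4\ge L+\log M$. The union bound is therefore at most $e^{-L}/M$. Adding the probability of an irregular step and multiplying by $M$ proves the lemma. ∎

#### 4.3.4 Proof of Lemma 4.4

Let $u=D_f(\cdot\,;x)\ge0$. From the definitions, $B_y^f\propto e^{-u}B_{y'}$.

Except with probability $2e^{-R^2/4}$, we have $\|y-\nabla\phi(x)\|^*_x\le\rho$. Fix such a $y$. By Lemma 4.2, $\|y'-\nabla\phi(x)\|_x^*\le3\rho$. Let $E$ be the set $\{|\xi|\le R\}$ in the standard coordinates of $B_{y'}$. By (S1) and (S3), $E\subseteq\{z:\|z-x\|_x\le8\rho\}$.

On $E$ we have $u\le64\lambda\eta R^2\le R^2/20$. Lemma 4.1 then gives $B^f_y(E^c)\le4e^{-R^2/5}\le Ce^{-L}$.

By Lemma 4.2, $u$ is Lipschitz in $\xi$ on $E$, with constant $C\lambda\eta R\le C/(C_1NL^{3/2})$. Extend it to $\mathbb R^d$ with the same constant. Let $\Delta=u(x'')-u(x')$ and $b=1/N$. For two independent standard Gaussians, $\Delta$ is centred and sub-Gaussian with variance proxy at most $b^2/(8L)$. Lemma 4.1(1) and the Cauchy–Schwarz inequality give
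$$\iint_{E\times E}\big|e^\Delta-e^{[\Delta]_b}\big|\,dB_{y'}\,dB_{y'}\le Ce^{-L}.$$

The accepted pair has law proportional to $e^{[\Delta]_b}B_{y'}\otimes B_{y'}$, a measure of mass at least $e^{-1}$. This measure is within $Ce^{-L}$ of $e^\Delta\mathbf 1_{E\times E}B_{y'}\otimes B_{y'}$. The normalised first marginal of the latter is $B_y^f$ conditioned on $E$, and the lemma follows. ∎

#### 4.3.5 Proof of Lemma 4.5

Let $P$ and $Q$ be the laws of the stopped path $(y_0',x_1,\dots,y'_{n-1},x_n)$ under (4) and (5), respectively. Under both laws, define $y_k=y'_k+\eta g_0$.

**Part 1: the likelihood ratio.** For any vector $a$,
$$\eta^{-1}\big(G(x_k,y_k+\eta a)-G(x_k,y_k)\big)=\langle a,\zeta_k\rangle+q_k(a).\tag{12}$$
The two chains differ only by a translation in the conditional law of $y_k'$. Hence
$$W:=\log\frac{dP}{dQ}=-\sum_{k<n}\big(\langle g_k-g_0,\zeta_k\rangle+q_k(g_k-g_0)\big).$$
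The integers $m\ge1$ with $m\le k<m+\ell_m$ are exactly the non-zero elements of $\mathrm{Pre}(k)$. For each of them, the next smaller element of $\mathrm{Pre}(k)$ is $m-\ell_m$. So $g_k-g_0$ is the sum of $g_m-g_{m-\ell_m}$ over these $m$. Comparing with (7) shows that $W=\sum_mw_m$.

The accepted path has law proportional to $e^{\overline W}Q$, where $\overline W=\sum_m[w_m]_{b_m}\in[-\frac12,\frac12]$. Let $\mathcal C$ be the event that $|w_m|>b_m$ for some $m$. Since $W=\overline W$ outside $\mathcal C$, it suffices to prove that
$$P(\mathcal C)+Q(\mathcal C)\le CNe^{-L}.$$

**Part 2: gradient differences.** Define
$$\omega(s)=416\lambda(R\sqrt s+R^2s),\qquad\varepsilon=\sqrt h\,\omega(h).$$
By the choice of $h$,
$$\varepsilon\le\frac{C}{C_1L^{3/2}},\qquad\sqrt s\,\omega(s)\le\frac{\varepsilon s}h\quad\text{for }s\le h.\tag{13}$$
If $k<n$ and $j\in\mathrm{Pre}(k)$, then $[j,k]$ is not a violation. Lemma 4.2 then gives $\|g_k-g_j\|^*_{x_k}\le\omega(\eta(k-j))$. Consequently, for $k<n$,
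$$\|g_k-g_0\|^*_{x_k}\le\omega(h),\qquad\|g_m-g_{m-\ell_m}\|^*_{x_k}\le3\omega(\eta\ell_m)\quad\text{if }m\le k<m+\ell_m.\tag{14}$$
Note also that $2\eta\,\omega(h)\le2\sqrt\eta\,\varepsilon\le\rho$.

**Part 3: concentration.** Let $\mathcal E_k=\{\|y_k-\nabla\phi(x_k)\|^*_{x_k}\le2\rho\}$ and $\mathcal E=\bigcap_{k<n}\mathcal E_k$. Under $Q$, the point $y_k$ has conditional law $F_{x_k}$. Under $P$, the point $y_k+\eta(g_k-g_0)$ does. By Lemma 4.1 and (14), both $P(\mathcal E^c)$ and $Q(\mathcal E^c)$ are at most $2Ne^{-R^2/4}$.

Let $a$ be determined by the path up to $x_k$, with $\eta\|a\|^*_{x_k}\le\rho$. On $\mathcal E_k$, (S1)–(S3) give $0\le q_k(a)\le2\eta(\|a\|^*_{x_k})^2$. By (12), the quantity $e^{-\langle a,\zeta_k\rangle-q_k(a)}$ is a likelihood ratio, so it has conditional mean $1$ under $Q$. Thus
$$\mathbb E_Q\big[\mathbf 1_{\mathcal E_k}e^{-\langle a,\zeta_k\rangle}\mid\text{path up to }x_k\big]\le\exp\big(2\eta(\|a\|^*_{x_k})^2\big).\tag{15}$$

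Let $S_m$ be the sum over $k$ in (7), and let $\theta=6L/b_m$. We apply (15) successively with $a=\pm\theta(g_m-g_{m-\ell_m})$. This is allowed, because (13) and (14) give $\sqrt\eta\,\|a\|^*_{x_k}\le18LJ\varepsilon\le R$. We obtain
$$\mathbb E_Q\big[\mathbf 1_{\mathcal E}e^{\pm\theta S_m}\big]\le\exp\big(18\theta^2\eta\ell_m\,\omega(\eta\ell_m)^2\big)\le\exp(648L^2J^2\varepsilon^2)\le e^L .$$
Therefore $Q(\mathcal E\cap\{|S_m|>b_m/2\})\le2e^{-2L}$. On $\mathcal E$, for $m<n$ we also have $q_m(g_m-g_0)\le2\varepsilon^2/N\le b_m/2$. It follows that
$$Q(\mathcal E\cap\mathcal C)\le2Ne^{-2L}.$$

Finally, (15) with $a=2(g_k-g_0)$ gives $\mathbb E_Q[\mathbf 1_{\mathcal E}e^{2W}]\le e^{8\varepsilon^2}\le2$. By the Cauchy–Schwarz inequality, $P(\mathcal E\cap\mathcal C)\le2\sqrt N e^{-L}$. Adding the probabilities of $\mathcal E^c$ completes the proof. ∎

#### 4.3.6 Proof of Lemma 4.6

**(i)** We use the transport inequality of Cordero-Erausquin (2017, Proposition 1.1). Let $\varrho\propto e^{-U}$ with $U$ convex on $\mathbb R^d$, and let $\sigma$ be a probability measure. Then
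$$\inf\mathbb E\,D_U(X^*;X')\le\mathrm{KL}(\sigma\|\varrho),\tag{16}$$
where the infimum is over couplings of $X^*\sim\sigma$ and $X'\sim\varrho$.

The inequality also holds for $U=U_y$, whose domain is the interior of $\mathcal K$. To see this, apply it to the infimal convolutions of $U_y$ with $j|\cdot|$. These increase to $U_y$ as $j\to\infty$, and eventually agree with it on each compact subset of the interior. Then pass to a weak limit of the couplings.

Take any coupling of $X^*\sim\Pi$ and $X\sim\Pi_k$, and draw $Y\sim F_X$. Let $\Gamma$ be the law of $(X^*,Y)$, and let $\Gamma_*(dx,dy)=\Pi(dx)F_x(dy)$. Conditioning on $X^*$, convexity of the KL divergence and (2) give
$$\mathrm{KL}(\Gamma\|\Gamma_*)\le\mathbb E\,\mathrm{KL}(F_X\|F_{X^*})=\eta^{-1}\mathbb E\,D_\psi(X^*;X).$$
Conditioning on $Y$ instead gives
$$\mathrm{KL}(\Gamma\|\Gamma_*)=\mathrm{KL}(\Pi_kF\,\|\,\Pi F)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X^*\mid Y)\,\|\,B^f_Y\big).$$
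By data processing, the first term is at least $\mathrm{KL}(\Pi_{k+1}\|\Pi)$.

For the second term, apply (16) conditionally on $Y$. The conditional couplings combine into a coupling of $\Pi$ and $\Pi_{k+1}$. Since
$$D_{U_y}=D_f+D_\psi/\eta\ge(\mu/2+1/\eta)D_\psi,$$
the second term is at least $(\mu/2+1/\eta)\mathcal D_{k+1}$. Taking the infimum over the initial coupling proves (i).

**(ii)** If $\|x'-x\|_x\le\Delta:=\sqrt\eta/4$, then (2) gives $\mathrm{KL}(F_x\|F_{x'})\le\frac18$. The one-step laws from $x$ and $x'$ are therefore within $\frac14$ in total variation.

By Srinivasan et al. (2024, Lemma 5.2), this overlap and (A3) imply that the conductance satisfies
$$\Phi\ge\tfrac3{16}\min\{1,\Delta/(8\sqrt\nu)\}.$$
That lemma is stated for MAMLA, but its proof uses only the overlap and reversibility with respect to the log-concave measure $\Pi$.

Cheeger's inequality gives a spectral gap of at least $\Phi^2/2\ge c\eta/\nu$. The transition operator of the exact chain is positive semidefinite, being the marginal of a two-block Gibbs sampler. Since $\chi^2(\Pi_0\|\Pi)\le M$, the claim follows. ∎

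## 5 Conclusion

Self-concordance, relative convexity and relative smoothness are together enough for high-accuracy sampling with about $d^{2/3}$ gradient queries. The time $1/d$ that the dynamics spends in a Dikin ellipsoid does not limit how long a gradient can be reused.

We do not know whether the exponent $2/3$ is optimal. It comes from the term linear in $D$ in Lemma 4.2, and without that term the same argument would give $1/2$. It would also be useful to reduce the number of mirror evaluations, where we made no attempt to improve on $d^3$. Finally, we do not know whether a sublinear query bound holds for mirror functions that are not self-concordant.
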